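# The algebraic degree of efficient estimation and testing in singular models

Claude

*Autonomous unpublished manuscript*

**Abstract.** The likelihood equations can often be replaced by equations of lower degree without loss of asymptotic efficiency. We determine exactly how low the degree can go, for every semialgebraic model in an exponential family with rational Fisher metric, with singular and boundary points included. The answer is the same for estimators and for tests. At fixed parameters it is the degree of the distance to the tangent cones, and for uniform efficiency it involves tangent sets of higher order. For conical singularities it is the largest Euclidean distance degree of a tangent cone, and efficiency of every higher order costs nothing more. The least degree is $\min(m,n)-1$ for the two-class latent class model on $m\times n$ tables, and it grows exponentially for three classes. For one-factor analysis with $m$ variables, at fixed parameters, it is $(3^m-1)/2-3m$.

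## 1 Introduction

The algebraic complexity of the maximum likelihood estimator (MLE) is measured by the ML degree [4]. Kobayashi and Wynn [14] pointed out that asymptotic efficiency does not require the MLE itself. At non-singular points of an algebraic model they constructed second-order efficient estimators with quadratic estimating equations. They proposed a theory of degrees of efficient estimators, extending that of the ML degree, and asked what algebraic methods could do for hypothesis testing.

At a non-singular point, rational formulas suffice for testing and for estimating coordinates. The Wald statistic is equivalent to the likelihood ratio, and Newton steps from a consistent start reproduce the MLE to any order [15], [17]. Latent variable models, however, have singularities. There the likelihood ratio is governed by the tangent cone, by the theorem of Chernoff [5] and its development by Drton [7], while Wald statistics have different limits and may diverge [9], [10]. This leaves open whether some other simple formula can replace maximum likelihood on the whole model.

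We find the least degree of such a formula. The main result, Theorem 1, places no restriction on the singularities and allows inequality constraints. It identifies the least degree with an invariant of the local geometry of the model in the Fisher metric. The lower bound holds for every semialgebraic procedure, however it is derived. The matching uniform construction uses resolution of singularities in the space of data.

Theorem 2 treats models which are locally isomorphic to cones, such as models with rank constraints. The invariant is then the largest Euclidean distance (ED) degree of a tangent cone, in the sense of Draisma, Horobeţ, Ottaviani, Sturmfels and Thomas [6]. An estimator of that degree can agree with the MLE to any prescribed order, uniformly near the singular points. For $5\times5$ tables with two latent classes, a quartic equation thus replaces one of degree 6776, and no cubic will do. In other models exponential degree cannot be avoided.

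Section 2 fixes the setting. Sections 3 and 4 prove the two general theorems, Section 5 works out examples, and Section 6 compares them with ML degrees. Two auxiliary lemmas are proved in the appendices.

## 2 Statistical models, efficiency and degree

### 2.1 Exponential family, estimators and tests

Take a regular minimal exponential family with expectation parameter space $E\subset\mathbb R^d$, which is open and convex. Let $G(\eta)$ be the Fisher metric with respect to $\eta\in E$, and put $|v|_\eta^2=v^\top G(\eta)v$. We assume throughout:

- **(C1)** $E$ is semialgebraic, and the entries of $G$ are rational functions whose denominators do not vanish on $E$.
- **(C2)** The model $M$ is a nonempty proper semialgebraic subset of $E$, closed in $E$.

The Gaussian, multinomial and Poisson families satisfy (C1).

Let $X$ be the mean of the sufficient statistic over $N$ observations, and put $t=N^{-1/2}$. The MLE $\hat\eta(x)$ minimizes the Kullback–Leibler divergence $D(x,\cdot)$ over $M$. The likelihood ratio statistic for testing $M$ against $E$ is $NL(X)$, where $L(x)=2D(x,\hat\eta(x))$. We also use the minimum chi-square function
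$$F(x)=\inf_{y\in M}|x-y|_x^2 .$$
It is semialgebraic, and $\sqrt F$ is locally Lipschitz.

The sublevel sets of $D(x,\cdot)$ are connected, and $2D(x,y)=|x-y|_x^2+O(|x-y|^3)$. Hence the MLE exists for $x$ near any point of $M$, and there
$$L=F+O(F^{3/2}),\qquad |x-\hat\eta|_x^2=F+O(F^{3/2}).\tag{1}$$

The true parameter may be a sequence $\eta_N\in M$ converging to $\eta\in M$. Then $(X-\eta_N)/t$ converges in law to $\mathcal N(0,G(\eta)^{-1})$, and $F(X)=O_P(t^2)$. A statement holds *pointwise* if it holds for all constant sequences. It holds *uniformly* if it holds for all convergent sequences, that is, uniformly on compact subsets of $M$. See [2] for the role of such sequences in testing.

An *estimator* is a semialgebraic map $T:E\to\mathbb R^d$, and a *test statistic* is a semialgebraic function $g:E\to\mathbb R$. We call them *efficient* if, respectively,
$$T(X)-\hat\eta(X)=o_P(t),\qquad g(X)-L(X)=o_P(t^2).$$
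At a non-singular point the first condition is the usual first-order efficiency [1]. At a singular point the word means equivalence to maximum likelihood, with no further claim of optimality. We do not require $T$ to take values in $M$; Theorem 2(iii) addresses this.

### 2.2 Algebraic degree

For semialgebraic geometry we refer to [3]. *Nash* means analytic and semialgebraic. *Generic* means outside a semialgebraic subset of lower dimension. For a connected Nash submanifold $S\subset\mathbb R^n$, let $\mathbb R(S)$ be the field generated by the coordinate functions on $S$.

The *degree* of a semialgebraic map $f$ on $A\subset\mathbb R^n$ is
$$\deg f=\max_S\,[\mathbb R(S)(f):\mathbb R(S)],$$
where $S\subset A$ ranges over the connected Nash submanifolds on which $f$ is Nash. Thus degree one means piecewise rational. The ML degree is the field degree of a solution of the likelihood equations for generic data, so the two numbers are directly comparable.

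**Lemma 1.** *Let all sets and maps below be semialgebraic.*

*(a) $\deg f\le\delta$ if and only if $A$ splits into finitely many pieces on each of which $f$ is a rational function of $x$ and of one real root $u$ of a polynomial $P(x,u)$ of degree at most $\delta$ in $u$. Here the denominators, the leading coefficient and the discriminant do not vanish on the piece. For scalar $f$ one can take $u=f$.*

*(b) If $f(x,\tau)\to f_0(x)$ as $\tau\downarrow0$ for each $x$, then $\deg f_0\le\deg f$.*

*(c) If $f$ on $A\times\mathbb R^d$ is continuous in its second argument, and $B\subset A\times\mathbb R^d$ has dense fibres over $A$, then $\deg f=\deg f|_B$.*

*(d) For scalar $f$ on $A$ there are finitely many functions $f_j$ on $\mathbb R^n$ of degree at most $\deg f$ such that, at each $x\in A$, some $f_j$ is continuous and has the value $f(x)$.*

*(e) If the graph of a scalar $f$ lies in a constructible subset of $\mathbb C^n\times\mathbb C$ whose fibres over $A$ have at most $\delta$ points, then $\deg f\le\delta$.*

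The proof is in Appendix A. By (a), the degree is not increased by rational substitutions, by rational operations on $(x,f(x))$, or by a semialgebraic choice among finitely many maps.

### 2.3 Asymptotics of algebraic functions

We use Puiseux's theorem with parameters [16] in the following form.

**(P)** Let $u(z,\tau)$ be semialgebraic, with $z$ in a Nash manifold and $\tau>0$ small. Near a generic $z$, it is a convergent Puiseux series in $\tau$ with Nash coefficients. In particular it has a limit in $[-\infty,\infty]$ as $\tau\downarrow0$, locally uniformly near generic $z$.

The next lemma, proved in Appendix B, applies to discrete as well as continuous data.

**Lemma 2.** *For a nonzero real polynomial $h$, let $\rho_h(x)$ be the distance from $x$ to its complex zero set.*

*(a) Uniformly, $t/\rho_h(X)=O_P(1)$ and $1/h(X)=O_P(t^{-K})$, where $K$ is the total degree of $h$. In particular $h(X)\ne0$ with probability tending to one.*

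*(b) For each semialgebraic $u:E\to\mathbb R$ there are $h\neq 0$ and $C$ with the following property. If $h(x)\ne0$, then on the ball of radius $\rho_h(x)/4$ about $x$ in $E$, the function $u$ is Nash and its derivatives of order $j=1,2$ are bounded by $C|u(x)|\rho_h(x)^{-j}$.*

## 3 Singular models and the degree of efficient estimators

### 3.1 Limit models

For $q\ge1$ and $c=(c_0,\dots,c_q)\in(\mathbb R^d)^{q+1}$, write
$$c'(\tau)=c_0+c_1\tau+\dots+c_{q-1}\tau^{q-1},\qquad c(\tau)=c'(\tau)+c_q\tau^q.$$
Let $J_q$ be the set of $c$ with $c_0\in M$ and $F(c(\tau))=O(\tau^{2q})$. This condition does not involve $c_q$. On $J_q$ define the semialgebraic function
$$\Delta_q(c)=\lim_{\tau\downarrow0}\tau^{-2q}F(c(\tau)).$$
It is the squared $G(c_0)$-distance from $c_q$ to the *limit model*
$$W_c=\lim_{\tau\downarrow0}\tau^{-q}\,(M-c'(\tau)).$$
For $q=1$ the limit model is the tangent cone of $M$ at $c_0$. For $q=2$ it is, up to scale, the second-order tangent set of optimization theory [18]. Put
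$$\lambda_q(M)=\deg\Delta_q,\qquad \lambda_\infty(M)=\max_q\lambda_q(M).$$
By Lemma 1(b) these numbers are at most $\deg F$.

**Theorem 1.** *Assume (C1) and (C2).*

*(i) The least degree of a pointwise efficient estimator and the least degree of a pointwise efficient test statistic both equal $\lambda_1(M)$.*

*(ii) The least degree of a uniformly efficient estimator and the least degree of a uniformly efficient test statistic both equal $\lambda_\infty(M)$. The estimator can be chosen with $T-\hat\eta=O_P(t^{1+\beta})$ uniformly, for some $\beta>0$.*

The proof occupies the next four subsections.

### 3.2 Equivalence of estimation and testing

If $T$ is efficient, then by (1) so is $g(x)=|x-T(x)|_x^2$, and $\deg g\le\deg T$.

Conversely, given $g$, set
$$T(x)=x-\tfrac12G(x)^{-1}\nabla g(x)\tag{2}$$
on the interiors of the pieces of Lemma 1(a), and $T(x)=x$ elsewhere. Implicit differentiation gives $\deg T\le\deg g$.

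**Lemma 3.** *Uniformly, the estimator (2) satisfies*
$$|T(X)-\hat\eta(X)|=O_P(t^{3/2})+O_P(t^{-1})\,|g(X)-F(X)|.$$

*Proof.* Apply Lemma 2 to $F$. Outside an event of arbitrarily small probability, $F(x)=O(t^2)$ at $x=X$, and the Hessian of $F$ is bounded on a ball of radius $\epsilon t$ about $x$. For $|v|\le\epsilon t$, Taylor's formula and (1) give
$$
\begin{aligned}
F(x)+v^\top\nabla F(x)-C|v|^2&\le F(x+v)\le|x+v-\hat\eta(x)|^2_{x+v}\\
&\le F(x)+2v^\top G(x)(x-\hat\eta(x))+C(|v|^2+t^3).
\end{aligned}
$$
Taking $|v|=t^{3/2}$ in every direction yields $\nabla F=2G(x)(x-\hat\eta)+O_P(t^{3/2})$. Lemma 2 applied to $g-F$ gives $|\nabla(g-F)|=O_P(t^{-1})|g-F|$. ∎

So it is enough to treat test statistics, and by (1) we may compare them with $F$ instead of $L$.

### 3.3 The lower bound

Let $g$ be uniformly efficient, and fix $c\in J_q$. Put $\tau=N^{-1/(2q)}$, so that $t=\tau^q$. Since $W_c$ is nonempty, there are $\eta_N\in M$ for which
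$$(\eta_N-c'(\tau))/t\quad\text{converges.}\tag{3}$$
Under $\eta_N$, the vector $Z_N=(X-c'(\tau))/t$ has a nondegenerate Gaussian limit. Let
$$u(z,\tau)=\tau^{-2q}(g-F)(c'(\tau)+\tau^qz).$$
Efficiency says that $u(Z_N,\tau)\to0$ in probability. The Gaussian limit charges every open set, so (P) forces $u(z,\tau)\to0$ for generic $z$.

Thus the semialgebraic set of $c\in J_q$ with $\tau^{-2q}g(c(\tau))\to\Delta_q(c)$ has dense fibres in the variable $c_q$. Lemma 1(b),(c) give $\lambda_q\le\deg g$.

For $q=1$ we may take $\eta_N=c_0$. Hence pointwise efficiency already implies $\lambda_1\le\deg g$.

### 3.4 Construction, pointwise version

We construct a finite list of *candidates*, functions of degree at most $\lambda_1$. The list includes $0$. It will have the property that, for each $\eta\in M$ and generic $z$, some candidate $g_j$ satisfies
$$\tau^{-2}g_j(\eta+\tau z)\to\Delta_1(\eta,z).\tag{4}$$
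By stratification and induction on dimension, it suffices to do this for generic $\eta$ in a connected Nash manifold $S\subset M$. If $S$ is open in $\mathbb R^d$, the candidate $0$ works. Otherwise let $r$ be its codimension. Choose polynomials $f_1,\dots,f_r$ vanishing on $S$, with independent differentials at generic points of $S$.

By (P), the convergence $\tau^{-2}F(\eta+\tau z)\to\Delta_1(\eta,z)$ is locally uniform near generic points of $S\times\mathbb R^d$. Replace $\eta$ by a curve $\eta+\tau v+O(\tau^2)$ in $S$. This shows that
$$\Delta_1(\eta,z+v)=\Delta_1(\eta,z)\qquad\text{for } v \text{ tangent to } S \text{ at } \eta.$$
For generic $\eta$ this holds for all $z$, by continuity. Also $\Delta_1(\eta,\cdot)$ is positively homogeneous of degree two. With $\zeta_i=df_i(\eta)z$ we can therefore write
$$\Delta_1(\eta,z)=\zeta_1^2\,\varphi^\pm(\eta,\zeta_2/\zeta_1,\dots,\zeta_r/\zeta_1),$$
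where the sign is that of $\zeta_1$. A solution $z$ of $df(\eta)z=\zeta$ can be chosen rationally in $(\eta,\zeta)$, so $\deg\varphi^\pm\le\lambda_1$.

Let $\varphi_j^\pm$ be the functions supplied by Lemma 1(d). The candidates
$$f_1(x)^2\,\varphi^\pm_j\bigl(x,f_2(x)/f_1(x),\dots,f_r(x)/f_1(x)\bigr),$$
set to zero where $f_1=0$, achieve (4).

Let $g(x)$ be the candidate value closest to $F(x)$, with ties broken by a fixed order. This choice is semialgebraic, so $\deg g\le\lambda_1$. For each $\eta\in M$, (4) and (P) show that $\tau^{-2}(g-F)(\eta+\tau z)\to0$ locally uniformly on an open set of full measure. By the central limit theorem, $g$ is pointwise efficient. This proves (i).

### 3.5 Construction, uniform version

There are now infinitely many scales $q$ to be handled by one finite list. Resolution of singularities makes this possible.

*Monomial form of $F$.* On $E\setminus M$, the positive function $F$ is a root of a squarefree polynomial
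$$P(x,u)=p_n(x)u^n+\dots+p_0(x),\qquad p_0p_n\not\equiv0.$$
Choose $h\ne0$ which is divisible by $p_0$, $p_n$ and the discriminant, and which vanishes on the boundary of $M$ in $E$.

By Hironaka's theorem [13], there is a proper morphism $\pi$ from a smooth variety $Y$ to affine $d$-space, defined over $\mathbb R$ and invertible over $\{h\ne0\}$, such that $h\circ\pi$ has simple normal crossings. So $Y(\mathbb R)$ is covered by finitely many affine charts, each with regular functions $w_1,\dots,w_d$ whose differentials are everywhere independent, and in which $h\circ\pi$ is a unit times a monomial in $w$. Embed each chart in an affine space.

Fix a chart, a set $I\subset\{1,\dots,d\}$ and signs $\sigma_i$ for $i\in I$. Let $S$ be a connected component of the set of real points over $E$ at which $w_i=0$ exactly for $i\in I$. Near a point of $S$, the orthant $\{\sigma_iw_i>0,\ i\in I\}$ maps either into $M$ or into its complement. In the second case, on that orthant,
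$$F\circ\pi=|w|^aU,\qquad |w|^a=\prod_{i\in I}|w_i|^{a_i},\quad a_i\in\mathbb Q_{\ge0},\tag{5}$$
with $U$ positive and continuous up to the boundary.

This is the Abhyankar–Jung argument. After the substitution $w_i=\sigma_i\omega_i^{n!}$ for $i\in I$, the roots of $P$ are single-valued on a polydisc minus the hyperplanes $\omega_i=0$. Each root multiplied by $p_n\circ\pi$ is bounded, so it extends holomorphically. It has no zeros off those hyperplanes, so it is a monomial times a unit. The same is true of $p_n\circ\pi$. Finally $a_i\ge0$ because $F$ is locally bounded.

Both the alternative and the exponent $a$ are locally constant on $S$, hence constant. We need only consider (5) with $a\ne0$. Let $U_0=U|_S$, and let $e$ be the least common denominator of the $a_i$.

*The degree of the leading term.* We claim that
$$e\cdot\deg(U_0^e)\le\lambda_\infty.\tag{6}$$
For $\xi\in S$ and $b\in\mathbb R_{>0}^I$, take the arc $\xi(\tau)$ through $\xi$ on which $w_i=\sigma_ib_i\tau^{2e}$ for $i\in I$ and the other $w_i$ are constant. Put $q=e\sum a_i$. Let $c(\xi,b)$ consist of the Taylor coefficients of $\pi(\xi(\tau))$ up to order $q$. They are regular functions of $(\xi,b)$, because the vector fields $\partial/\partial w_i$ are regular. By (5) and the Lipschitz property of $\sqrt F$,
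$$\Delta_q(c(\xi,b))=b^aU_0(\xi).$$
Hence $\theta=b^aU_0$ has degree at most $\lambda_q$.

Let $S'\subset S$ be a connected Nash manifold on which $U_0$ is Nash. Put $K=\mathbb R(S')$ and $K'=K(U_0^e)$. The field $K(b)(\theta)$ contains $K'(b)$. Let $j\le e$ be the degree of $\theta$ over $K'(b)$. The norm of $\theta$ is $\theta^j$ times an $e$-th root of unity, so $b^{jea}U_0^{je}$ is an $e$-th power in $K'(b)$. This forces $ja$ to be integral, so $j=e$. Therefore $e[K':K]\le\lambda_q$, which proves (6).

*The candidates.* Apply Lemma 1(d) to $U_0^e$ to obtain functions $\varphi_j$, and take
$$g_j=|w^{ea}\varphi_j|^{1/e}\circ\pi^{-1}.\tag{7}$$
Set $g_j=0$ where $h=0$ or where $\pi^{-1}(x)$ is outside the chart. By (6), $\deg g_j\le\lambda_\infty$. There are finitely many choices of chart, $I$, $\sigma$ and $S$. Add the candidate $0$, and let $g$ be the candidate value closest to $F$. Then $g=F=0$ on $M$.

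Suppose $x_\nu\to\eta\in M$, with $x_\nu\notin M$ and $h(x_\nu)\ne0$. Since $\pi$ is proper, a subsequence of $\pi^{-1}(x_\nu)$ converges within one orthant to a point of some $S$. There (5) holds, with $a\ne0$ because $F(x_\nu)\to0$. Lemma 1(d) provides a candidate with $g_j(x_\nu)/F(x_\nu)\to1$ along the subsequence. Hence $g/F\to1$ along every such sequence.

To obtain a rate, let $B_\eta$ be the closed ball about $\eta\in M$ of radius $\frac12\min(1,\operatorname{dist}(\eta,\partial E))$. The function
$$(\eta,s)\mapsto\sup\{|g(x)/F(x)-1|:\ x\in B_\eta,\ 0<F(x)\le s,\ h(x)\ne0\}$$
is semialgebraic and tends to zero with $s$. Only finitely many leading exponents occur in a semialgebraic family. So there is $\alpha>0$ such that $g-F=O(F^{1+\alpha})$ near every point of $M$, off $\{h=0\}$.

Lemma 2(a) now gives $g(X)-F(X)=O_P(t^{2+2\alpha})$ uniformly. Lemma 3 completes the proof of (ii), with $\beta=\min(\frac12,2\alpha)$. ∎

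### 3.6 Summary of the construction

> **Input:** the metric $G$ and a semialgebraic description of $M$.
>
> **Step 1.** Compute $P$ and $h$ by elimination, and resolve $h$.
>
> **Step 2.** Read off $a$ and $U_0$ in (5), and form the candidates (7).
>
> **Step 3.** By quantifier elimination, express the choice of candidate through polynomial inequalities in the data.
>
> **Output:** the test statistic $g$ and the estimator (2).

These steps depend only on the model. For given data one checks signs of polynomials and solves one equation of degree at most $\lambda_\infty$. Neither $F$ nor the MLE is evaluated.

## 4 Higher-order efficiency

### 4.1 Conical models

We call $M$ *conical* if the following two conditions hold.

- **(C3)** $M=V(\mathbb R)\cap E$ for an irreducible complex variety $V$ defined over $\mathbb R$, and the non-singular points of $V$ are dense in $M$.
- **(C4)** For each $\eta\in M$ there is a local biholomorphism $\psi:(\mathbb C^d,\eta)\to(\mathbb C^d,0)$, commuting with conjugation, which takes $V$ onto an irreducible algebraic cone $C_\eta$.

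We normalize $d\psi(\eta)$ to be the identity, so that $C_\eta$ is the tangent cone.

For an irreducible variety $C$ and a metric $G$, the ED degree $\operatorname{ED}(C,G)$ is the number of complex critical points, on the non-singular part of $C$, of the squared distance from a generic $z$ [6]. The pairs of a point $z$ and a critical point form an affine bundle over that non-singular part, and so an irreducible variety of dimension $d$. Consequently the critical points are nondegenerate for generic $z$, and each has degree $\operatorname{ED}(C,G)$ as a function of $z$. Nondegenerate critical points persist under perturbation, so $\operatorname{ED}(C,G)$ is lower semicontinuous in $G$. Define
$$\operatorname{ed}(M)=\max_{\eta\in M}\operatorname{ED}(C_\eta,G(\eta)).$$

**Theorem 2.** *Let $M$ be conical.*

*(i) $\lambda_1(M)=\lambda_\infty(M)=\operatorname{ed}(M)$.*

*(ii) For every $k$ there is an efficient estimator of degree $\operatorname{ed}(M)$ with $T-\hat\eta=o_P(N^{-k})$ uniformly.*

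*(iii) If $V$ is rational over $\mathbb R$, this estimator can be chosen with values in $M$.*

### 4.2 Limits of conical models

**Lemma 4.** *Let $M$ be conical, let $\eta_n\to\eta$ in $M$, and let $t_n\downarrow0$. Along a subsequence, there are an irreducible cone $C$ and real holomorphic maps $\Phi_n$, converging locally uniformly on $\mathbb C^d$ to a translation, such that*
$$\eta_n+t_nw\in V\iff\Phi_n(w)\in C.$$
*Moreover $C(\mathbb R)$ is conical and $\operatorname{ED}(C,G(\eta))\le\operatorname{ed}(M)$.*

*Proof.* Regard $C_\eta(\mathbb R)$ as a model in the Gaussian location family with constant metric $G(\eta)$. For $b\in C_\eta(\mathbb R)$ and small $s>0$, scaling and $\psi$ identify the germ of $C_\eta$ at $b$ with the germ of $V$ at $\psi^{-1}(sb)$. So this model is conical. The Fisher metric at $\psi^{-1}(sb)$, transported by $d\psi$, tends to $G(\eta)$ as $s\to0$. Lower semicontinuity gives
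$$\operatorname{ed}(C_\eta(\mathbb R))\le\operatorname{ed}(M).$$

Let $\Lambda$ be the space of real translations preserving $C_\eta$. We use descending induction on $\dim\Lambda$. Let $a_n\in C_\eta(\mathbb R)$ be the component of $\psi(\eta_n)$ orthogonal to $\Lambda$. The maps
$$\Psi_n(w)=(\psi(\eta_n+t_nw)-\psi(\eta_n))/t_n$$
tend to the identity, and $\eta_n+t_nw\in V$ exactly when $a_n+t_n\Psi_n(w)\in C_\eta$.

If a subsequence of $a_n/t_n$ converges, take $C=C_\eta$ and $\Phi_n=a_n/t_n+\Psi_n$.

Otherwise $\tau_n=t_n/|a_n|\to0$, and we may assume $b_n=a_n/|a_n|\to b\notin\Lambda$. The condition becomes $b_n+\tau_n\Psi_n(w)\in C_\eta$. The tangent cone of $C_\eta$ at $b$ is preserved by the larger space $\Lambda+\mathbb Rb$. Apply the induction hypothesis to $C_\eta(\mathbb R)$, $b_n$ and $\tau_n$, and compose the resulting maps with $\Psi_n$. ∎

**Lemma 5.** *If $C$ is a cone and $C(\mathbb R)$ is conical, then the point of $C(\mathbb R)$ nearest to a generic $z$ is unique, non-singular and a nondegenerate critical point.*

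*Proof.* The nearest point is unique wherever the squared distance is differentiable. Let $p=\dim C$. The real tangent cone at any $w\in C(\mathbb R)$ has dimension $p$ and is symmetric under $v\mapsto-v$. If $w$ is nearest to $z$, then $z-w$ is orthogonal to this cone, so it lies in a space of dimension at most $d-p$. The singular points $w$ form a set of dimension less than $p$. Hence the $z$ with a singular nearest point form a set of dimension less than $d$. Nondegeneracy for generic $z$ was noted above. ∎

### 4.3 Proof of Theorem 2

*(i)* Fix $\eta$. For generic $z$, the nearest point of $C_\eta(\mathbb R)$ is $z-\frac12G(\eta)^{-1}\nabla_z\Delta_1(\eta,z)$. By Lemma 5 it has degree $\operatorname{ED}(C_\eta,G(\eta))$. Hence $\lambda_1\ge\operatorname{ed}(M)$.

For $c\in J_q$, let $V_c$ be the fibre at $\tau=0$ of the closure of
$$\{(w,\tau)\in\mathbb C^d\times\mathbb C^*:\ c'(\tau)+\tau^qw\in V\}.$$
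The ideals of these closures are generated in degrees bounded independently of $c$, so the $V_c$ belong to a constructible family. Each closure is irreducible, so $\tau$ is an open map on it, and $V_c$ is the limit of its fibres along any sequence $\tau\to0$.

Apply Lemma 4 to the sequence (3). It shows that $V_c$ is a real translate of a cone as in that lemma, and that $W_c=V_c(\mathbb R)$. By Lemma 5, for generic $c_q$ the number $\Delta_q(c)$ is one of at most $\operatorname{ed}(M)$ critical values of the squared distance on the non-singular part of $V_c$. Being such a critical value is a constructible condition. Lemma 1(e),(c) give $\lambda_q\le\operatorname{ed}(M)$.

*(ii)* A complex solution of the likelihood equations is a non-singular $y\in V$, with $G(y)$ defined and invertible, such that $x-y$ is $G(y)$-orthogonal to the tangent space of $V$ at $y$. The pairs $(x,y)$ again form an irreducible variety of dimension $d$. Off a hypersurface of $x$ there are finitely many solutions $y_1,\dots,y_\mu$, and their symmetric functions are real rational functions of $x$.

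We first show that, with probability tending to one, $\hat\eta(X)$ is one of these solutions, say $y_1$, and that uniformly
$$t/|y_j-y_1|=O_P(1)\qquad(j\ge2).\tag{8}$$
It suffices to check this along the subsequences of Lemma 4. By Skorokhod representation, assume $Z_N=(X-\eta_N)/t\to z$ almost surely.

The sets $(V-\eta_N)/t$ converge to a translate $W$ of $C$, and so do their real loci. By (1) and Lemma 5, $(\hat\eta-\eta_N)/t$ converges to the nearest point $w_0\in W(\mathbb R)$, which is non-singular. Near $w_0$ the convergence is that of complex submanifolds. The rescaled likelihood equations state that $Z_N-w$ is $G(\eta_N+tw)$-orthogonal to the tangent space at $w$, and they converge to the critical equations for the distance from $z$ to $W$. Since $w_0$ is nondegenerate, they eventually have exactly one complex solution in a fixed ball about $w_0$. This proves (8).

Let $T$ be the estimator of Theorem 1(ii), so that $T-y_1=O_P(t^{1+\beta})$. We improve it by a form of the classical Bernoulli–König method for extracting a nearest root. For a real linear form $\ell$ and an integer $n$, put
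$$R_\ell(x,y)=\frac{\sum_j\omega_jy_j}{\sum_j\omega_j},\qquad\omega_j=\prod_{i\ne j}\ell(y_i-y)^n .$$
This is symmetric in the $y_j$, and so is a real rational function of $(x,y)$. Thus $R_\ell(x,T(x))$ has degree at most $\operatorname{ed}(M)$.

By compactness of a product of spheres, there are $\kappa>0$ and finitely many forms $\ell$ with this property: for any $\mu$ complex vectors $v_j$, one of the forms satisfies $|\ell(v_j)|\ge\kappa|v_j|$ for all $j$. Use the form belonging to $v_j=y_j-T$. For $j\ge2$, (8) gives $\omega_j/\omega_1=o_P(1)$ and
$$|\omega_j/\omega_1|\,|y_j-y_1|=O_P\bigl(|y_1-T|^n\,|y_j-T|^{1-n}\bigr)=O_P(t^{1+n\beta}).$$
Hence $R_\ell(X,T)-\hat\eta=O_P(t^{1+n\beta})$.

Define $T_n$ to be whichever $R_\ell(x,T(x))$ is closest to the solution $y_j$ nearest to $T(x)$. Where this is undefined or ambiguous, use a fixed semialgebraic rule to break ties, or put $T_n=T$. The choice is semialgebraic, and $T_n-\hat\eta=O_P(t^{1+n\beta})$. Take $n$ large. The degree cannot be smaller than $\operatorname{ed}(M)$, by (i) and Theorem 1.

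*(iii)* Extend a birational chart of $V$ to a rational map on $\mathbb C^d$, and follow it by the inverse of the chart. This gives a real rational map $r$ from $\mathbb C^d$ to $V$ which is the identity on $V$ wherever its denominator $b$ is nonzero. Here $b$ does not vanish identically on $V$.

By irreducibility, $b(y_j)\ne0$ for generic $x$. The numbers $1/b(y_j)$ are the roots of a monic polynomial with coefficients rational in $x$. Lemma 2(a) therefore gives $1/b(\hat\eta)=O_P(t^{-K})$ for some $K$ independent of $n$. For large $n$ it follows that
$$r(T_n)-\hat\eta=r(T_n)-r(\hat\eta)=O_P(t^{1+n\beta-2K}).$$
Use $r(T_n)$ when it is defined and lies in $E$, and a fixed point of $M$ otherwise. ∎

## 5 Examples

### 5.1 Example: latent class models

Let $M_r$ consist of the positive $m\times n$ probability tables of rank at most $r$, where $r<m\le n$, under multinomial sampling. The model $M_2$ is exactly the two-class latent class model; see [11]. For $p=a+b-2$ define
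$$\Gamma(a,b)=\sum_{i=0}^p(-1)^i(2^{p+1-i}-1)\sum_j\binom aj\binom b{i-j}\binom{p-i}{a-1-j}.$$
By [6, Theorem 5.8], this is the ED degree of the $a\times b$ matrices of rank one for every metric whose isotropic quadric is transversal to their projective variety. It is the sum of the polar degrees [6, Theorem 5.4], so $\Gamma(a,b)\ge\binom{a+b-2}{a-1}$.

**Theorem 3.** *The least degree of an efficient estimator or test statistic, pointwise or uniform, is*
$$m-1\ \text{ for }M_2,\qquad\Gamma(m-2,n-2)\ \text{ for }M_3.$$
*It is attained, to any order, by an estimator with values in the model. For the three-class latent class model with $m\ge4$, the least degree is at least $\Gamma(m-2,n-2)$.*

*Proof.* Let $P\in M_r$ have rank $s$, and let the columns of $A$ and $B$ be bases of its left and right kernels. Near $P$, the model is defined by requiring a Schur complement to have rank at most $r-s$. Up to a change of bases, the differential of that complement is $Z\mapsto Y=A^\top ZB$. It is surjective on the tables of sum zero, because $P$ lies in its kernel. So $M_r$ is conical, with tangent cone $\{\operatorname{rank}Y\le r-s\}$. Its variety is rational over $\mathbb R$, and Theorem 2 applies.

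The relevant metric on $Y$ is the inverse of its covariance. If $P=\sum_hp_hq_h^\top$, that covariance is
$$\sum_h\bigl(A^\top\operatorname{diag}(p_h)A\bigr)\otimes\bigl(B^\top\operatorname{diag}(q_h)B\bigr).\tag{9}$$
For $s=r$ the ED degree is one. For $s=1$, suitable bases turn (9) into the identity, and the Eckart–Young theorem gives ED degree $\binom{m-1}{r-1}$ [6]. This settles $M_2$.

Now let $r=3$ and $s=2$. Take positive vectors $p_h,q_h$ such that the coordinates of $p_2/p_1$ are distinct, and likewise those of $q_2/q_1$. Simultaneous diagonalization makes (9) diagonal, with entries $1+\alpha_i\beta_j$ and $\alpha_i,\beta_j>0$.

The $\alpha_i$ are the eigenvalues of multiplication by $f=p_2/p_1$, compressed to $\{1,f\}^\perp$ in $L^2(p_1)$. In the basis of orthonormal polynomials in $f$, this operator is tridiagonal with nonzero off-diagonal entries. So the $\alpha_i$ are distinct, and so are the $\beta_j$.

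The weights $w_{ij}=1/(1+\alpha_i\beta_j)$ thus form a Cauchy matrix up to row scaling, and all its minors are nonzero. A failure of transversality would be a critical point of $\sum w_{ij}u_i^2v_j^2$ with $u,v\ne0$. The submatrix of $(w_{ij})$ on the supports of $u$ and $v$ would then have both a left and a right kernel, which is impossible.

Hence the ED degree at $P$ is $\Gamma(m-2,n-2)$. By lower semicontinuity it is no larger at other tables of rank two. This number is at least $\binom{m-1}2$: use $\Gamma(2,2)=6$ if $n=4$, and the binomial lower bound if $n\ge5$. This settles $M_3$.

Finally, near a positive table of rank one, $M_3$ coincides with the three-class model. Indeed the normalized columns lie close together in an affine plane, so a small triangle inside the probability simplex contains them. The table $P$ above can be chosen in such a neighbourhood, and Theorem 1(i) gives the lower bound. ∎

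In particular, already for $3\times3$ tables of rank two, no piecewise rational modification of the Wald statistic is equivalent to the likelihood ratio.

**Corollary 1.** *The two-class model has an efficient estimator or test statistic given piecewise by radicals if and only if $m\le5$.*

*Proof.* For $m\le5$ the degree is at most four. Conversely, an efficient estimator in radicals gives an efficient statistic $g$ in radicals. By Section 3.3, at a table $P$ of rank one, $\Delta_1(P,Z)$ is the limit of $\tau^{-2}g(P+\tau Z)$ for generic $Z$. It therefore lies in the residue field of a solvable Galois extension of $\mathbb R(Z)(\tau)$, and that residue extension is solvable.

In the bases above, $\Delta_1$ is the trace of $YY^\top$ minus its largest eigenvalue. The monodromy group of the eigenvalues is $S_{m-1}$. To see this, permute the entries of a diagonal $Y$ along a complex path, and then return to $Y$ through the connected group $SO(m-1)\times SO(n-1)$. The group $S_{m-1}$ is not solvable for $m\ge6$. ∎

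### 5.2 Example: factor analysis

Let $M$ consist of the positive definite $m\times m$ covariance matrices $\Sigma=\Psi+\gamma\gamma^\top$ of a centred Gaussian vector, with $\Psi$ diagonal and nonnegative and $\gamma\in\mathbb R^m$. This model has boundary points as well as singularities. Its tangent cones were studied by Drton [7]. The least squares problem below was considered by Helmer and Sturmfels [12], who found its degree to be 28 for $m=4$ and gave a formula for generic weights.

**Theorem 4.** *For $m\ge4$, the least degree of a pointwise efficient estimator or test statistic in the one-factor model is*
$$\delta_m=\frac{3^m-1}2-3m.$$

*Proof.* We compute $\lambda_1$. The metric is $|Z|_\Sigma^2=\frac12\operatorname{tr}(\Sigma^{-1}Z\Sigma^{-1}Z)$. The parametrization is proper, because $\gamma_i^2\le\sigma_{ii}$.

*At least three loadings are nonzero.* Then $\gamma\gamma^\top$ is a rational function of $\Sigma$, the parametrization is an immersion, and at most one diagonal entry of $\Psi$ vanishes. The tangent cone is a linear space or half-space depending piecewise rationally on $\Sigma$. Here $\Delta_1$ has degree one.

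*Exactly two loadings, say $\gamma_1,\gamma_2$, are nonzero.* Within distance $O(\tau)$ of $\Sigma$, the other loadings are $O(\tau)$. So the tangent cone is given by
$$z_{jk}=0\quad(3\le j<k),\qquad(z_{1j},z_{2j})=v_j(u_1,u_2)\quad(j\ge3),$$
where $v_j\in\mathbb R$, $u_1u_2=\sigma_{12}$ and $u_i^2\le\sigma_{ii}$. The direction of $u$ ranges over the arc between the two columns of the leading $2\times2$ block of $\Sigma$. Minimizing over the $v_j$ leaves a Rayleigh quotient of $2\times2$ matrices. Its optimum is an eigenvalue or is attained at an endpoint. Here $\Delta_1$ has degree at most two.

*$\Sigma$ is diagonal.* In the tangent cone the diagonal is free, and the off-diagonal part lies in the closure of $\{(\gamma_i\gamma_j)_{i<j}\}$. Taking the closure adds the $m$ linear spaces of arrays supported on one row and column. A nearest point in one of these spaces is a linear projection and has degree one. Any other nearest point comes from a nonzero critical point of
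$$\sum_{i<j}(z_{ij}-\gamma_i\gamma_j)^2/(\sigma_{ii}\sigma_{jj}).$$
To count these we may rescale so that $\Sigma=I$. With a homogenizing variable $s$, the critical equations are
$$\gamma_i\sum_{j\ne i}\gamma_j^2=s^2\sum_{j\ne i}z_{ij}\gamma_j,\qquad i=1,\dots,m.\tag{10}$$

Let $z$ be generic. At $s=0$, each nonzero $\gamma_i^2$ equals $\sum_j\gamma_j^2$, so the only solutions are the $m$ coordinate points. Near the first of them put $\gamma_1=1$. The equations with $j\ge2$ have the unique local solution
$$\gamma_j=s^2z_{1j}+s^4\sum_{k\ne1,j}z_{jk}z_{1k}+O(s^6).$$
The first equation becomes
$$s^6\sum_{j\ne k;\ j,k\ge2}z_{1j}z_{jk}z_{1k}+O(s^8)=0.$$
So each solution at infinity is isolated and has multiplicity six. A positive-dimensional component would meet $s=0$, so the solution set is finite. The solution $\gamma=0$ is simple. By Bézout's theorem there remain
$$3^m-6m-1=2\delta_m$$
nonzero affine solutions, counted with multiplicity.

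For $m\ge4$ and generic $z$, the equations (10) indexed outside the support exclude supports of size one or two. Over the set of $\gamma$ with larger support, (10) is a system of rank $m$ which is linear in $z$. So the pairs $(z,\gamma)$ form a smooth irreducible variety of dimension $\binom m2$. By generic smoothness the $2\delta_m$ solutions are simple. They give exactly $\delta_m$ arrays $(\gamma_i\gamma_j)_{i<j}$, one for each pair $\pm\gamma$.

Lemma 1(e),(c) now give $\lambda_1\le\delta_m$. For $z$ near an array with all $\gamma_i\ne0$, the nearest point is one of these $\delta_m$ arrays, and by irreducibility it has degree $\delta_m$. It is recovered from $\nabla_z\Delta_1$, so $\lambda_1\ge\delta_m$. ∎

### 5.3 Example: a cusp

In the bivariate Gaussian location family with identity covariance, let
$$M=\{(s,s^{1+1/n}):s\ge0\},\qquad n\ge2.$$
The tangent cones are a half-line and lines depending rationally on the point. So $\lambda_1=1$.

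Along the arc $(s\tau^n,z\tau^{n+1})$ with $s>0$, we have $\Delta_{n+1}=(z-s^{1+1/n})^2$. So $\lambda_\infty\ge n$, and the two degrees in Theorem 1 can be arbitrarily far apart.

Higher order also has a cost here. Suppose $T-\hat\eta=o_P(t^2)$ at the origin. The argument of Section 3.3 shows that the second coordinate of $T$ satisfies
$$\tau^{-n-1}T^{(2)}(\tau^nz)\to z_1^{1+1/n}$$
for generic $z$ with $z_1>0$. By Lemma 1(b), $\deg T\ge n$. Thus Theorem 2(i),(ii) do not extend to arbitrary singularities.

## 6 Computation

The table compares the values given by Theorems 3 and 4 with the ML degrees computed in [11] and [8].

| Model | ML degree | Least degree of an efficient estimator |
|---|---:|---:|
| $3\times3$, rank 2 | 10 | 2 |
| $4\times4$, rank 2 | 191 | 3 |
| $5\times5$, rank 2 | 6776 | 4 |
| $4\times4$, rank 3 | 191 | 6 |
| $4\times5$, rank 3 | 843 | 10 |
| $5\times5$, rank 3 | 61326 | 39 |
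| One factor, $m=4$ (pointwise) | 57 | 28 |

For one factor with $m=5,6,7$ variables, the least pointwise degrees are 106, 346 and 1072.

## 7 Discussion

The ML degree counts all complex critical points of the likelihood. The results above identify the part of this complexity which no asymptotically equivalent procedure can avoid. It comes from the singular and boundary points, and it depends on the Fisher metric there as well as on the shape of the model. In (9), one Kronecker product leads to a singular value decomposition, while a sum of two already leads to exponential degree.

Like the ML degree, our invariant measures the equation to be solved and not the running time. We have not bounded the number of pieces or the size of the coefficients. We have also not determined $\lambda_\infty$ for the one-factor model, for which Theorem 4 gives only a lower bound. For non-conical models, the least degree at each order beyond the first remains to be found.

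## Appendix A. Degrees of semialgebraic maps

*Proof of Lemma 1.* (a) Stratify $A$ so that $f$ is Nash on each stratum. On a stratum $S$, take a real linear combination $u$ of the coordinates of $f$ which generates $\mathbb R(S)(f)$, and take its minimal polynomial. Remove the lower-dimensional set where a denominator, the leading coefficient or the discriminant vanishes, and use induction on dimension. Conversely, any $S$ has an open subset inside one piece on which the root is Nash. Passing to this subset does not change the fields.

(b) Take $S$ on which $f_0$ is Nash, and shrink it so that (P) applies. The order in $\tau$ is a valuation on $\mathbb R(S)(\tau)(f)$ whose residue field contains $\mathbb R(S)(f_0)$. The residue field of $\mathbb R(S)(\tau)$ is $\mathbb R(S)$. The degree of a residue field extension is at most the degree of the field extension.

(c) The complement of each fibre of $B$ lies in a hypersurface. So, for each $(x,z)$ and generic $w$, the point $(x,z+\tau w)$ lies in $B$ for small $\tau>0$, and $f(x,z+\tau w)\to f(x,z)$. By (b), the map $(x,z,w)\mapsto f(x,z)$ has degree at most $\deg f|_B$ on a set with dense fibres in $w$. Over any $S$, that set contains a product of open sets. Adjoining the indeterminates $w$ does not change a field degree.

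(d) Take the polynomials of (a) with $u=f$. For each of them, take its first, second and subsequent real roots as functions on $\mathbb R^n$. Give these the value zero where the root does not exist or the leading coefficient vanishes. They are continuous wherever the leading coefficient and the discriminant are nonzero.

(e) The Zariski closure of the graph of $f$ over a connected Nash manifold $S$ is irreducible. Its general fibre over the closure of $S$ has $[\mathbb R(S)(f):\mathbb R(S)]$ points. A constructible set containing the graph contains a dense open subset of this closure. It therefore contains the whole fibre over a general point of $S$. ∎

## Appendix B. Algebraic functions of the sample mean

*Proof of Lemma 2.* (a) Write $h(\eta_N+tz)=s_Nh_N(z)$, where $s_N>0$ and the coefficient vector of $h_N$ has norm one. The terms of top degree show that $s_N\ge ct^K$ for some $c>0$. Along a subsequence, $h_N$ converges to a nonzero polynomial, locally uniformly on $\mathbb C^d$. The Gaussian limit of $(X-\eta_N)/t$ almost surely avoids its zeros. Both assertions follow along that subsequence, and every subsequence has a further one of this kind.

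(b) Choose a squarefree $P(x,\cdot)$ with nonzero constant coefficient such that $u(x)P(x,u(x))=0$ on $E$. Let $h$ be a nonconstant multiple of its leading coefficient, constant coefficient and discriminant, vanishing wherever $u$ is not Nash.

On the complex ball of radius $\rho=\rho_h(x)$ about $x$, the roots of $P$ are distinct holomorphic functions without zeros. On the part of this ball in $E$, which is convex, $u$ is either zero or one of these roots.

In the second case, restrict the root to a complex line through $x$. It is either constant or takes each value at most $n$ times, where $n$ is the total degree of $P$. If it is nonconstant, the image of $\log u$ contains no disc of radius greater than $\pi n$. Bloch's theorem then gives $|(\log u)'|\le C/\rho$ on the disc of radius $\rho/2$. Hence $|u|\le C|u(x)|$ on the complex ball of radius $\rho/2$. Cauchy's estimates finish the proof. ∎
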